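# Limits of Socially Acceptable Pricing in Multi-Period Energy Markets with Unknown Supply Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely feedback can approach the optimal Socially acceptable Competitive Equilibrium (SCE), which meets a price cap with the smallest adjustment of the agents' utilities. We consider multi-period markets with quadratic utilities of condition number $\kappa$. The controller is time invariant and does not know the supply curves. It must give a globally asymptotically stable equilibrium whenever supply in each period is a nondecreasing Lipschitz function of that period's price. For $\kappa<\kappa^*:=17+12\sqrt2$, we design a decentralized controller that reaches the optimal SCE for the delivered supply. For every $\kappa>\kappa^*$, we construct a market with two agents and three periods in which any such controller, at some supply level, needs at least $(\kappa+\kappa^*)/(2\sqrt{\kappa\kappa^*})$ times the minimum adjustment. This factor is sharp when one period is capped, and sharp within a factor $1.46$ for any set of capped periods.

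## I. Introduction

Local electricity markets are commonly designed to settle at a Competitive Equilibrium (CE), where price-taking agents maximize their payoffs and supply meets demand. A CE is efficient [1], but nothing in its definition keeps the price affordable. Proposed remedies include penalizing price fluctuations [2], restricting the utilities that agents may choose, in one period [3] or over a horizon [4], and modelling budgets explicitly [5].

The closest work to ours is that of Shomalzadeh and Monshizadeh [6]. They treat the primal-dual dynamics of the market as a plant whose input shifts the agents' marginal utilities. Their target is the optimal Socially acceptable Competitive Equilibrium (SCE), in which a shift of minimum norm brings the price under a cap. Their controller turns the closed loop into the primal-dual dynamics of a convex problem. The market in [6] has one period and fixed generation, and non-renewable suppliers are left for future work.

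Such suppliers respond to prices and keep their costs private, so one controller should work for every supply curve. Sufficient conditions for the stability of integral and optimizing feedback are given in [7]–[9], and [10] bounds the suboptimality of a particular decentralized design. It is also classical that closing one loop can reverse the steady-state gain of another [11], [12]. These results do not determine how much optimality every controller must give up to tolerate unknown suppliers.

In this paper, we answer that question for quadratic utilities that couple several periods, as flexible loads do. We consider time-invariant controllers that are globally stabilizing for all period-wise nondecreasing Lipschitz supply curves. Their adjustment is compared with the minimum one for the delivered supply. No optimality is lost if the condition number $\kappa$ of the utilities is below $17+12\sqrt2\approx33.97$. Above this value, and with at least three periods, we prove a worst-case lower bound of order $\sqrt\kappa$ that also applies to centralized controllers. We match it exactly for one capped period and within a factor $1.46$ in general. We also show that the convex primal-dual design of [6] cannot remain exact on all two-period markets for any $\kappa>1$.

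Section II sets up the model. Section III contains the lower bounds and the controllers. Section IV works through an example, and Section V concludes. Lemmas and propositions are proved in the Appendix.

*Notation:* The vector of ones is $\mathbf 1$, and $e_j$ is the $j$th unit vector. The Euclidean norm is $\|\cdot\|$, and $\|y\|_B^2:=y^\top By$. The symbol $\preceq$ denotes the semidefinite order. We write $0\le x\perp y\ge0$ for nonnegative orthogonal vectors.

## II. Problem Statement and Formulation

### A. Market model

There are $N$ price-taking agents and $m$ periods. Agent $i$ generates $a_i\in\mathbb R^m_+$, consumes $x_i\in\mathbb R^m$, and has the controllable utility

$$f_i(x_i,u_i):=-\tfrac12x_i^\top Q_ix_i-(c_{0i}+u_i)^\top x_i, \tag{1}$$

where $u_i\in\mathbb R^m$ is the adjustment and $Q_i$ is symmetric positive definite. Let $\underline q$ and $\bar q$ be the smallest and largest eigenvalues among all the $Q_i$. The *condition number* of the market and its Kantorovich constant are

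$$\kappa:=\bar q/\underline q,\qquad K:=\frac{\kappa+1}{2\sqrt\kappa}. \tag{2}$$

At prices $\lambda\in\mathbb R^m$, outside suppliers deliver $s(\lambda)$ per agent.

**Definition 1** (Supply curve). A supply curve is a map $s(\lambda)=(s_1(\lambda_1),\dots,s_m(\lambda_m))$ in which each $s_j:\mathbb R\to\mathbb R_+$ is nondecreasing and Lipschitz.

The best response of a generator with output limits and a strongly convex cost in each period has this form. No bound on the Lipschitz constant is assumed to be known.

### B. Decentralized CE seeking

The market state $\mathbf x:=(x,\rho,\epsilon,\lambda)$ follows

$$\begin{aligned}
\dot x_i&=-Q_ix_i-c_{0i}-\rho_i-u_i, &\qquad \dot\rho_i&=x_i-a_i-\epsilon_i,\\
\dot\epsilon_i&=\rho_i-\lambda, & \dot\lambda&=\textstyle\sum_i\epsilon_i-Ns(\lambda).
\end{aligned} \tag{3}$$

For $m=1$ and constant $s$, this is the plant of [6] after a shift of $a_i$ and $\epsilon_i$. Put $P_i:=Q_i^{-1}$ and

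$$\begin{aligned}
A&:=\frac1N\sum_iP_i, &\qquad B&:=\frac1N\sum_iP_i^2,\\
r(u)&:=\frac1N\sum_iP_iu_i, & d&:=-\frac1N\sum_i(P_ic_{0i}+a_i).
\end{aligned} \tag{4}$$

The vector $r(u)$ is the mean demand reduction that $u$ causes at fixed prices. The equilibria of (3) are given by $\rho_i=\lambda$, $x_i=-P_i(c_{0i}+u_i+\lambda)$, $\epsilon_i=x_i-a_i$, and

$$A\lambda+s(\lambda)+r(u)=d. \tag{5}$$

The CE corresponds to $u=0$.

### C. A robust SCE

Fix a cap $\lambda^{\max}>0$ and a nonempty set $\mathcal C$ of capped periods. A price vector is *acceptable* if $\lambda_j\le\lambda^{\max}$ for all $j\in\mathcal C$. Let $J(u):=(\frac1N\sum_i\|u_i\|^2)^{1/2}$. Following [6], the *optimal SCE* for a fixed supply $g\in\mathbb R_+^m$ is the unique minimizer in

$$J^*(g):=\min_{\lambda,u}\{J(u):\ A\lambda+g+r(u)=d,\ \lambda\text{ acceptable}\}. \tag{6}$$

A *controller* is any time-invariant system

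$$\dot\zeta=h_1(\zeta,\mathbf x,g),\qquad u=h_2(\zeta,\mathbf x,g), \tag{7}$$

where $g=s(\lambda)$ is the current supply. The maps $h_1,h_2$ may depend on all market data except the curve $s$.

**Definition 2.** A controller is *$\alpha$-optimal* if, for every constant supply $s\equiv g$, the closed loop has a unique equilibrium, at which the price is acceptable and $J(u)\le\alpha J^*(g)$. It is *robust* if the closed loop has a globally asymptotically stable equilibrium for every supply curve.

A closed-loop state with price $\lambda$ is an equilibrium for the curve $s$ exactly when it is one for the constant supply $s(\lambda)$. Hence, for every curve, a robust $\alpha$-optimal controller reaches an acceptable price with $J(u)\le\alpha J^*(s(\lambda))$.

**Problem 1.** For which $\alpha$ does every market with condition number $\kappa$ admit a robust $\alpha$-optimal controller?

## III. Main Results

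Let $\kappa^*:=17+12\sqrt2=(3+2\sqrt2)^2$, which corresponds to $K=3$. For $\kappa\ge\kappa^*$, define

$$\alpha^*:=\frac{\kappa+\kappa^*}{2\sqrt{\kappa\kappa^*}}=3K-\sqrt{8(K^2-1)}. \tag{8}$$

The two expressions agree because $\kappa^{\pm1/2}=K\pm\sqrt{K^2-1}$. We start with a duality bound for (6).

**Lemma 1.** *For all $y\in\mathbb R^m$ and all $u$,*

$$y^\top r(u)\le\|y\|_B\,J(u). \tag{9}$$

*Moreover, let $(\lambda,u)$ be feasible in (6), let $\mu\ge0$ be supported on $\{j\in\mathcal C:\lambda_j=\lambda^{\max}\}$, and put $\nu:=A^{-1}\mu$. Then $\nu^\top r(u)\le\|\nu\|_B\,J^*(g)$.*

### A. Lower bounds

Given the matrices $Q_i$ and a period $k\in\mathcal C$, we complete them to a *test market*. Choose $\hat a>0$ and $\hat\lambda$ with $\hat\lambda_k=\lambda^{\max}$ and $0<\hat\lambda_j<\lambda^{\max}$ for $j\ne k$. Set $a_i:=\hat a\mathbf 1$ and $c_{0i}:=-\hat\lambda-2\hat aQ_i\mathbf 1$, so that $d=A\hat\lambda+\hat a\mathbf 1$. For small $\Delta>0$, the supply

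$$g:=\hat a\mathbf 1-\Delta Ae_k \tag{10}$$

is positive. Its CE price $\hat\lambda+\Delta e_k$ violates only the cap in period $k$.

**Lemma 2.** *Consider an $\alpha$-optimal controller for the test market, and let $(\lambda,u)$ be its equilibrium for the supply (10). Put $\nu:=A^{-1}e_k$ and $r:=r(u)$. For all sufficiently small $\Delta>0$:*

*(a) $J(u)\le\alpha\Delta/\|\nu\|_B$, $\ \nu^\top r\ge\Delta$, and $\lambda_j<\lambda^{\max}$ for $j\ne k$.*

*(b) If the controller is robust, then $r_k\ge0$.*

Thus a robust controller may not raise demand in the capped period at fixed prices. We now construct matrices for which this restriction is costly. For $\theta\in(1,\sqrt2)$, put

$$p:=\sqrt{1+\theta},\qquad n:=\frac4{2-\theta^2},\qquad \sigma:=\sqrt{\frac{\theta}{2-\theta^2}},$$

$$P_\pm:=\begin{bmatrix}3+\theta&p&\pm\sigma p(2+\theta)\\ p&1&\pm\sigma\theta\\ \pm\sigma p(2+\theta)&\pm\sigma\theta&(2+\theta)(n-1)\end{bmatrix}. \tag{11}$$

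**Proposition 1.** *For every $\kappa>\kappa^*$, there is $\theta\in(1,\sqrt2)$ such that $P_1:=P_+$ and $P_2:=P_-$ are positive definite and define a market with condition number $\kappa$. In this market, $\nu:=A^{-1}e_2$ and $\tau:=(\theta-1)/(2-\theta)>0$ satisfy*

$$\|\nu+\tau e_2\|_B=\|\nu\|_B/\alpha^*. \tag{12}$$

**Theorem 1.** *Let $\kappa>\kappa^*$, $m\ge3$, and $\mathcal C\neq\emptyset$. There is a market with two agents and condition number $\kappa$ in which every robust $\alpha$-optimal controller has $\alpha\ge\alpha^*>1$.*

*Proof.* Relabel the periods so that $2\in\mathcal C$. Take the matrices of Proposition 1, padded with an identity block if $m>3$. The padding does not change $\kappa$, since $1$ is a diagonal entry of $P_\pm$. Form the test market with $k=2$. By Lemma 2, (9) and (12),

$$\Delta\le(\nu+\tau e_2)^\top r\le\|\nu+\tau e_2\|_B\,J(u)\le\frac{\alpha}{\alpha^*}\Delta.\qquad\blacksquare$$

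The design method of [6] meets a stronger obstruction. Suppose the closed loop is the primal-dual dynamics of a convex problem in which $g$ enters only through the balance constraint, with multiplier $\lambda$. Then $-N\lambda$ is a subgradient at $g$ of the convex optimal value function. The equilibrium prices for constant supplies $g,g'$ therefore obey the *law of demand*, $(g-g')^\top(\lambda-\lambda')\le0$.

**Proposition 2.** *For every $\kappa>1$, there is a two-period market with identical agents and condition number $\kappa$ in which every $\alpha$-optimal controller obeying the law of demand has $\alpha\ge K>1$.*

### B. Controller design

In view of Proposition 2, we use a different structure. The operator runs

$$\begin{aligned}
\dot\mu_j&=\eta\max\{-\mu_j,\ \lambda_j-\lambda^{\max}\},\quad j\in\mathcal C,\\
\dot\nu&=\mu-\frac1N\sum_iP_i\nu,
\end{aligned} \tag{13}$$

with gain $\eta>0$ and $\mu_j\equiv0$ for $j\notin\mathcal C$. The state $\mu$ is restricted to the nonnegative orthant, which is forward invariant. Agent $i$ computes $P_i\nu$ locally, and the operator needs only the average of these vectors.

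**Proposition 3.** *Let $u$ be a linear function of $(\nu,\mu)$, and write $r(u)=R\mu$ when $\nu=A^{-1}\mu$. Suppose there are $\beta,\delta>0$ such that*

$$\mu^\top(\beta I+\Sigma)(A+\Sigma)^{-1}R\mu\ge\delta\|\mu\|^2 \tag{14}$$

*for all diagonal $\Sigma\succeq0$ and all $\mu\in\mathbb R^m$ supported on $\mathcal C$. Then there is $\eta^*>0$ such that the controller is robust for $0<\eta\le\eta^*$. At its equilibrium, $\nu=A^{-1}\mu$ and $0\le\mu_j\perp\lambda^{\max}-\lambda_j\ge0$ for $j\in\mathcal C$. The bound $\eta^*$ depends only on $N,m,\underline q,\bar q,\beta,\delta$ and a bound on the norm of the linear function.*

For a parameter $\xi\ge1$, let the agents apply

$$u_i=P_i\nu+(\xi^2-1)\mu. \tag{15}$$

The first term has the form of the minimum-norm adjustment, and the second is common to all agents. Here $R=BA^{-1}+(\xi^2-1)A$.

**Proposition 4.** *If $\xi\ge1$ and $2\xi+1>K$, then (15) satisfies (14), with $\beta$ and $\delta$ depending only on $\underline q,\bar q,\xi$.*

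**Theorem 2.** *Consider any market and any $\mathcal C\ne\emptyset$. Let $\xi\ge1$ and $2\xi+1>K$. There is $\eta^*>0$, depending only on $N,m,\underline q,\bar q,\xi$, such that (13) and (15) form a robust $\frac12(\xi+\xi^{-1})$-optimal controller for $0<\eta\le\eta^*$. In particular:*

*(a) If $\kappa<\kappa^*$, the choice $\xi=1$ is robust and $1$-optimal.*

*(b) If $\kappa\ge\kappa^*$, a robust $\alpha$-optimal controller exists for every $\alpha>\bar\alpha$, where*

$$\bar\alpha:=\frac{K-1}4+\frac1{K-1}<\frac{3+2\sqrt2}4\,\alpha^*<1.46\,\alpha^*. \tag{16}$$

*Proof.* Propositions 3 and 4 give robustness and an acceptable equilibrium price. Consider the equilibrium for a constant supply $g$. If $\mu=0$, then $u=0$. Otherwise, write $u_i=(P_i-A)\nu+\xi^2\mu$, and put $X:=\frac1N\sum_i\|(P_i-A)\nu\|^2$ and $Y:=\|\mu\|^2$. The vectors $(P_i-A)\nu$ sum to zero, so

$$J(u)^2=X+\xi^4Y,\qquad\|\nu\|_B^2=X+Y,\qquad\nu^\top r(u)=X+\xi^2Y.$$

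Consequently,

$$J(u)\|\nu\|_B\le\tfrac12\big(\xi^{-1}J(u)^2+\xi\|\nu\|_B^2\big)=\tfrac12(\xi+\xi^{-1})\,\nu^\top r(u).$$

Lemma 1 now gives the stated ratio. Statement (a) follows because $K<3$ when $\kappa<\kappa^*$.

For (b), let $\xi$ decrease to $(K-1)/2$. Since $\sqrt{K^2-1}\le K-1/(2K)$, we have $\alpha^*\ge(3-2\sqrt2)K+\sqrt2/K$. Hence $\frac{3+2\sqrt2}4\alpha^*>K/4+2/K>\bar\alpha$. $\blacksquare$

### C. A single capped period

Suppose now that $\mathcal C=\{k\}$, for instance a peak hour. Define the nonempty compact convex set

$$\mathcal Y:=\{y\in\mathbb R^m:\ y_k=1,\ (y-e_k)^\top Ay\le0\}. \tag{17}$$

**Proposition 5.** *Let $\kappa>\kappa^*$ and $\nu:=A^{-1}e_k$. Every $y\in\mathcal Y$ satisfies*

$$y^\top B\nu\ge-\sqrt{1-(\alpha^*)^{-2}}\ \|y\|_B\|\nu\|_B.$$

This inequality shows that Theorem 1 is sharp.

**Theorem 3.** *Every market with $\kappa>\kappa^*$ and one capped period admits a robust $\alpha$-optimal controller for every $\alpha>\alpha^*$.*

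*Proof.* Put $\nu_0:=A^{-1}e_k$, and let $v$ minimize $\|\cdot\|_B$ over the closed convex set $\nu_0+\mathbb R_+\mathcal Y$. The optimality conditions give

$$y^\top Bv\ge0\ \text{ for all }y\in\mathcal Y,\qquad\nu_0^\top Bv=\|v\|_B^2.$$

By Proposition 5 and completion of the square, $\|v\|_B\ge\|\nu_0\|_B/\alpha^*$. For $\delta>0$, set $v_\delta:=v+\delta B^{-1}e_k$ and use (13) with $u_i:=\mu_kP_iv_\delta$. Then $R\mu=\mu_kBv_\delta$, and $y^\top Bv_\delta\ge\delta$ on $\mathcal Y$.

We verify (14) with $\beta:=A_{kk}$. Given $\Sigma$, let $H:=(A+\Sigma)^{-1}$ and $y:=He_k/H_{kk}$. Then $y_k=1$ and

$$(y-e_k)^\top Ay=-\sum_{j\ne k}\Sigma_{jj}y_j^2\le0,$$

so $y\in\mathcal Y$. The left side of (14) equals $\mu_k^2(A+\Sigma)_{kk}H_{kk}\,y^\top Bv_\delta$. This is at least $\delta\mu_k^2$, because $(A+\Sigma)_{kk}H_{kk}\ge1$ by the Cauchy–Schwarz inequality. By Proposition 3, the controller is robust for small $\eta$.

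At equilibrium, $J(u)=\mu_k\|v_\delta\|_B$, and Lemma 1 gives

$$J(u)\le\frac{\|v_\delta\|_B\|\nu_0\|_B}{\nu_0^\top Bv_\delta}\,J^*(g).$$

As $\delta\to0$, the factor tends to $\|\nu_0\|_B/\|v\|_B\le\alpha^*$. $\blacksquare$

Unlike the design in Theorem 2, this one needs the aggregates $A$ and $B$ offline.

*Insights on the threshold:* When only the cap in period $k$ binds, the optimal adjustment is proportional to $P_i\nu$ with $A\nu=e_k$. Its direct effect $r_k$ on that period is therefore proportional to $\nu^\top AB\nu$. If this number is negative, the adjustment lowers $\lambda_k$ only by moving the other prices. An elastic supplier holds those prices nearly fixed and leaves only the wrong-signed direct effect. This is a gain reversal of the kind studied in [11], [12].

Taking $\xi=1$ and $\Sigma=LI$ with $L\to\infty$ in Proposition 4, with all periods capped, shows that $AB+BA\succ0$ for $\kappa<\kappa^*$. The matrices (11) show that this range cannot be enlarged. The classical criterion based only on the condition numbers of $A$ and $B$ [13] covers $\kappa$ up to about $3.4$. The number $17+12\sqrt2$ is also the threshold in a different problem, the convexity of a product of two quadratic forms [14]. We do not use that result.

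**Remark 1.** The lower bound uses robustness only through uniqueness of the equilibrium, and it needs no regularity of (7). It does not cover schemes that are told the supply curve, probe it persistently, or store a learned model in a continuum of equilibria.

**Remark 2.** For $m=1$ and $\xi=1$, condition (14) holds with $\beta=A$. In one period, our controller is thus robust and $1$-optimal for every $\kappa$ once $\eta$ is small. We have not relied on the stability claim of [6, Theorem 1], which needs an additional non-resonance assumption. In the notation of that paper, take $q_1=q_2=\sqrt2$ and $v=e_1-e_2$. The deviations $\tilde\rho=-\tilde\pi=v\cos(\sqrt2t)$ and $\tilde u=\sqrt2\,\tilde\epsilon=-\sqrt2\,\tilde x=v\sin(\sqrt2t)$, with $\lambda,\nu,\mu$ at rest, form a periodic solution of its closed loop.

## IV. Case Study

The obstruction already appears with two periods that are substitutes for every agent. Let $N=5$, cap both periods at $\lambda^{\max}=4$, and take

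$$P_1=\dots=P_4=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad P_5=\begin{bmatrix}21&-11\\-11&7\end{bmatrix}.$$

Then $\kappa\approx70.8$, $K\approx4.27$, and

$$A=\begin{bmatrix}5&-3\\-3&3\end{bmatrix},\qquad B=\begin{bmatrix}114&-64\\-64&38\end{bmatrix}.$$

Suppose that a fixed supply $g>0$ has the CE price $(3,\,5.4)$. By Lemma 1 with $\mu=(0,\,0.9)$, the optimal SCE is

$$\lambda^*=(1.5,\,4),\qquad u_1^*=\dots=u_4^*=(-0.3,\,1.05),\qquad u_5^*=(1.2,\,0.3).$$

Here $r(u^*)=(3.3,\,-0.3)$, so the adjustment raises peak demand at fixed prices.

Now let supply follow a curve through $(\lambda^*,g)$ with slope $58$ in the first period, truncated at zero output, and slope $0$ in the second. By (5), the CE price of this market is $(1.55,\,3.95)$, which is already acceptable. Nevertheless, every $1$-optimal controller also has an equilibrium at $(\lambda^*,u^*)$. There it keeps adjusting all utilities and holds the peak price above its competitive level.

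With $\xi=\sqrt3$ and small $\eta$, the controller of Theorem 2 converges to the CE in this market. For the fixed supply $g$, it reaches $\lambda\approx(2.34,\,4)$ with $J(u)\approx1.08\,J^*(g)$. Table I lists the worst-case ratios for other condition numbers.

**Table I: Worst-case ratio to the minimum adjustment**

| $\kappa$ | One capped period (exact infimum) | Any capped set (upper bound) | Convex primal-dual designs (lower bound) |
|---|---|---|---|
| 20 | 1 | 1 | 2.35 |
| 100 | 1.15 | 1.26 | 5.05 |
| 1000 | 2.80 | 3.77 | 15.83 |

## V. Conclusions

In quadratic multi-period markets, time-invariant feedback can combine the optimal SCE with global stability under unknown supply curves whenever $\kappa<17+12\sqrt2$. For every larger $\kappa$ there are markets in which it cannot, and with one capped period the worst-case ratio is exactly $\alpha^*$.

Two questions remain open. With several capped periods and $\kappa>\kappa^*$, we have only located the worst-case ratio in $[\alpha^*,\bar\alpha]$. For markets with exactly two periods, we have not determined the threshold.

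## Appendix: Proof of Lemmas and Propositions

*Proof of Lemma 1.* Since $y^\top r(u)=\frac1N\sum_i(P_iy)^\top u_i$, (9) is the Cauchy–Schwarz inequality. Let $(\lambda^*,u^*)$ solve (6). Then $r(u^*)-r(u)=A(\lambda-\lambda^*)$, so

$$\nu^\top\big(r(u^*)-r(u)\big)=\mu^\top(\lambda-\lambda^*)\ge0.$$

Now apply (9) to $u^*$. $\blacksquare$

*Proof of Lemma 2.* (a) Relative to the CE, the adjustment $\Delta P_i\nu/\|\nu\|_B^2$ lowers the price in period $k$ by $\Delta$ and moves the other prices by $O(\Delta)$. It is feasible for small $\Delta$, so $J^*(g)\le\Delta/\|\nu\|_B$. This bounds $J(u)$ and gives $r=O(\Delta)$. By (5), $\lambda=\hat\lambda+\Delta e_k-A^{-1}r$. Hence $\lambda_j<\lambda^{\max}$ for $j\ne k$, and $\lambda_k\le\lambda^{\max}$ reads $\nu^\top r\ge\Delta$.

(b) Take $\Delta$ so small that $\|r\|<\min_jg_j$, and suppose that $r_k<0$. Put

$$\lambda':=\lambda+(A+LI)^{-1}r=\lambda+r/L+O(L^{-2}).$$

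For large $L$, this price is acceptable and differs from $\lambda$. Let $s_j(y)$ be $g_j+L(y-\lambda_j)$ truncated to $[0,2g_j]$. Then $s(\lambda)=g$. Since $L\|\lambda'-\lambda\|\le\|r\|$, we also have $g':=s(\lambda')=g+L(\lambda'-\lambda)$. Therefore

$$A\lambda'+g'=A\lambda+g+r=d,$$

which gives $J^*(g')=0$. The equilibrium for the constant supply $g'$ thus has zero adjustment and price $\lambda'$. The equilibria for $g$ and for $g'$ are both equilibria for the curve $s$, contradicting robustness. $\blacksquare$

*Proof of Proposition 1.* The function $(2+\theta)/\sqrt{2-\theta^2}$ increases from $3$ to $\infty$ on $(1,\sqrt2)$. Choose $\theta$ so that it equals $K$. Then $K^2-1=2(1+\theta)^2/(2-\theta^2)$, and (8) gives

$$\alpha^*=\frac{2-\theta}{\sqrt{2-\theta^2}}.$$

For $w:=(1,-p,0)$, direct multiplication gives $P_\pm w=(2,0,\pm2\sigma p)$ and

$$P_\pm^2w=n\big(3+2\theta,\ p,\ \pm2\sigma p(2+\theta)\big)=(2+\theta)nP_\pm w-nw.$$

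As $w$ and $P_\pm w$ are independent, the two roots $\ell<h$ of $z^2-(2+\theta)nz+n$ are eigenvalues of $P_\pm$. Both are positive. The trace is $2+(2+\theta)n$, so the third eigenvalue is $2$. It lies between $\ell$ and $h$, because the quadratic equals $4-n(3+2\theta)<0$ at $z=2$. Finally, $(\ell+h)/(2\sqrt{\ell h})=(2+\theta)\sqrt n/2=K$, so $h/\ell=\kappa$.

Next, $\nu=\frac12(-p,\,3+\theta,\,0)$, $\ P_\pm\nu=(0,1,\mp\sigma)$, and $P_\pm e_2=(p,1,\pm\sigma\theta)$. It follows that

$$\|\nu\|_B^2=\frac{(2-\theta)(1+\theta)}{2-\theta^2},\qquad\|e_2\|_B^2=2\|\nu\|_B^2,\qquad e_2^\top B\nu=-2\tau\|\nu\|_B^2.$$

Hence $\|\nu+\tau e_2\|_B^2=(1-2\tau^2)\|\nu\|_B^2$. Since $1-2\tau^2=(2-\theta^2)/(2-\theta)^2$, this is (12). $\blacksquare$

*Proof of Proposition 2.* Let all $Q_i$ equal a matrix $Q$ with eigenvalues $1$ and $\kappa$. Orient it so that $e_k$ has squared components $\kappa/(\kappa+1)$ and $1/(\kappa+1)$ along the respective eigenvectors. Then $Q_{kk}=2\kappa/(\kappa+1)$ and $\|Qe_k\|=\sqrt\kappa=KQ_{kk}$. In the test market, $\nu=Qe_k$ and $\|\nu\|_B=1$.

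Take $(\lambda,u)$ and $r$ from Lemma 2(a), and let $j\ne k$. For small $|h|$, the price $\lambda+he_j$ is acceptable and is the CE price for the positive supply $g+r-hAe_j$. By $\alpha$-optimality, it is also the closed-loop price for that supply. The law of demand gives $hr_j\le h^2A_{jj}$ for both signs of $h$, so $r_j=0$.

Thus $r=r_ke_k$ with $r_kQ_{kk}\ge\Delta$, and

$$\alpha\Delta\ge J(u)\ge\Big\|\frac1N\sum_iu_i\Big\|=\|Qr\|\ge K\Delta.\qquad\blacksquare$$

*Proof of Proposition 3.* The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$. Below, $C$ denotes constants that depend only on the quantities listed in the proposition. In particular, they depend on neither $s$ nor $\eta$.

*Step 1: The equilibrium.* The map $\lambda\mapsto A\lambda+s(\lambda)$ is continuous and strongly monotone. Hence, for each $\mu$, there is a unique $\bar\lambda(\mu)$ with $A\bar\lambda+s(\bar\lambda)=d-R\mu$. Let $\bar{\mathbf x}(\mu)$ be the corresponding equilibrium of (3) with $\nu=A^{-1}\mu$. Put $\psi_j(y):=\beta y+s_j(y)$ and $\bar\psi_j(\mu):=\psi_j(\bar\lambda_j(\mu))$.

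For two values $\mu,\mu'$, we can write $s(\bar\lambda)-s(\bar\lambda')=\Sigma(\bar\lambda-\bar\lambda')$ with $\Sigma\succeq0$ diagonal. Then

$$\bar\lambda-\bar\lambda'=-(A+\Sigma)^{-1}R(\mu-\mu').$$

Therefore $\bar\lambda$, $s(\bar\lambda)=d-R\mu-A\bar\lambda$, $\bar\psi$ and $\bar{\mathbf x}$ are $C$-Lipschitz in $\mu$. By (14),

$$(\mu-\mu')^\top\big(\bar\psi(\mu)-\bar\psi(\mu')\big)\le-\delta\|\mu-\mu'\|^2. \tag{18}$$

Identify $\mu$ with its entries in $\mathcal C$, and put $F_j(\mu):=\psi_j(\lambda^{\max})-\bar\psi_j(\mu)$ for $j\in\mathcal C$. Since $\psi_j$ is strictly increasing, the closed-loop equilibria correspond to the solutions of $0\le\mu\perp F(\mu)\ge0$. For a strongly monotone Lipschitz map $F$, this problem has a unique solution $\mu^*$, and $\|\mu-\mu^*\|$ is at most a constant times $\|\min\{\mu,F(\mu)\}\|$ [15, Theorem 2.3.3]. By (18), this applies here.

*Step 2: Uniform decay of the market dynamics.* Let $\dot z=M(t)z$ denote (3) with $c_{0i}=a_i=u_i=0$ and with $s(\lambda)$ replaced by $\Sigma(t)\lambda$. Here $\Sigma(t)\succeq0$ is diagonal, measurable and bounded. Along its solutions,

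$$\frac{d}{dt}\tfrac12\|z\|^2=-\sum_ix_i^\top Q_ix_i-N\lambda^\top\Sigma\lambda. \tag{19}$$

We claim that $\|z(1)\|\le\gamma\|z(0)\|$ for some $\gamma<1$ depending only on $N,m,\underline q,\bar q$. Otherwise, there is a sequence of such systems and solutions with $\|z(0)\|=1$ and $\|z(1)\|\to1$. By (19), both $\int_0^1\|x\|^2$ and $\int_0^1\lambda^\top\Sigma\lambda$ tend to zero. The components $x,\rho,\epsilon$ are uniformly Lipschitz. Moreover,

$$\frac d{dt}\big(\lambda_j|\lambda_j|\big)=2|\lambda_j|\sum_i\epsilon_{ij}-2N\Sigma_{jj}\lambda_j|\lambda_j|$$

is a uniformly bounded function plus one that tends to zero in $L^1$.

By the Arzelà–Ascoli theorem, $x,\rho,\epsilon$ and the functions $\lambda_j|\lambda_j|$ converge uniformly along a subsequence, and hence so does $z$. The limit has $\|z(0)\|=1$ and satisfies the equations for $x,\rho,\epsilon$ with $x\equiv0$. These equations give successively $\rho\equiv0$, $\epsilon\equiv0$ and $\lambda\equiv0$, a contradiction. Applying the claim on successive unit intervals shows that the transition matrix of $M$ decays exponentially, uniformly in $\Sigma(\cdot)$.

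*Step 3: The tracking error.* Along a closed-loop solution, write $\dot\mu=\eta\chi$, and put

$$z:=\mathbf x-\bar{\mathbf x}(\mu),\qquad\tilde\lambda:=\lambda-\bar\lambda(\mu),\qquad\tilde\nu:=\nu-A^{-1}\mu.$$

Let the diagonal matrix $\Sigma(t)$ contain the difference quotients of $s$ between $\lambda$ and $\bar\lambda$, with entry zero where they coincide. Then $\dot{\tilde\nu}=-A\tilde\nu-\eta A^{-1}\chi$. Almost everywhere,

$$\dot z=M(t)z+w,\qquad\|w\|\le C(\|\tilde\nu\|+\eta\|\chi\|).$$

Put $E:=\|z\|^2+\|\tilde\nu\|^2$. Step 2 and Young's convolution inequality bound $E$ and its integral. Identity (19), with the additional term $z^\top w$, then bounds the dissipation. For every $T$, we obtain

$$E(T)+\int_0^T\big(E+\tilde\lambda^\top\Sigma\tilde\lambda\big)\le C\Big(E(0)+\eta^2\int_0^T\|\chi\|^2\Big). \tag{20}$$

*Step 4: The multiplier dynamics.* We adapt the integral storage functions used for stable population games [16], [17]. For $\mu_j\ge0$, define

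$$W_j(\mu_j,y):=\int_{\psi_j(\lambda^{\max})}^{y}\max\{-\mu_j,\ \psi_j^{-1}(y')-\lambda^{\max}\}\,dy',$$

and let $V(\mu):=\sum_{j\in\mathcal C}W_j(\mu_j,\bar\psi_j(\mu))$. Each $W_j$ is nonnegative and continuously differentiable, and $V(\mu^*)=0$. Put $\bar\chi_j:=\max\{-\mu_j,\bar\lambda_j-\lambda^{\max}\}$ for $j\in\mathcal C$, and $\bar\chi_j:=0$ otherwise. Almost everywhere,

$$\dot V=\bar\chi^\top\dot{\bar\psi}+\eta\sum_{j\in\mathcal C}\chi_j\max\{0,\ \psi_j(\lambda^{\max}-\mu_j)-\psi_j(\bar\lambda_j)\}.$$

By (18), $\chi^\top\dot{\bar\psi}\le-\eta\delta\|\chi\|^2$. We also have $\|\bar\chi-\chi\|\le\|\tilde\lambda\|$ and $\|\dot{\bar\psi}\|\le C\eta\|\chi\|$. The $j$th summand is positive only if

$$\bar\lambda_j<\lambda^{\max}-\mu_j\le\lambda^{\max}<\lambda_j.$$

In that case it is at most $\tilde\lambda_j(\psi_j(\lambda_j)-\psi_j(\bar\lambda_j))=(\beta+\Sigma_{jj})\tilde\lambda_j^2$. Altogether,

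$$\dot V/\eta\le-\tfrac\delta2\|\chi\|^2+C\big(\|\tilde\lambda\|^2+\tilde\lambda^\top\Sigma\tilde\lambda\big).$$

Integrate this inequality and use (20). For $\eta\le\eta^*$, with $\eta^*$ determined by $C$ and $\delta$, we get

$$\frac\delta4\int_0^\infty\|\chi\|^2\le\frac{V(\mu(0))}\eta+CE(0). \tag{21}$$

*Step 5: Stability and convergence.* Fix $s$ and $\eta$, and let $C'$ denote constants that may depend on them. Put $S:=V(\mu(0))+E(0)$. By (20) and (21), $\sup_tE(t)\le C'S$. Also $E(t)\to0$, since $\tilde\nu$ and $z$ solve exponentially stable systems with $L^2$ inputs.

Since $\|\bar\chi\|\le\|\chi\|+\|\tilde\lambda\|$ and $\bar\chi$ is Lipschitz in $\mu$, the squared $L^2$ norms of $\bar\chi$ and $\dot{\bar\chi}$ are at most $C'S$. Hence $\bar\chi(t)\to0$ and $\sup_t\|\bar\chi(t)\|^2\le C'S$.

Finally, $F_j$ equals $\lambda^{\max}-\bar\lambda_j$ times a positive factor bounded by the Lipschitz constant of $\psi_j$. Thus $|\min\{\mu_j,F_j\}|\le C'|\bar\chi_j|$, and Step 1 gives $\|\mu-\mu^*\|\le C'\|\bar\chi\|$. Every solution therefore converges to the equilibrium and stays within $C'\sqrt S$ of it. As $S$ is continuous in the initial state and vanishes at the equilibrium, the equilibrium is globally asymptotically stable. $\blacksquare$

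The last two proofs share one inequality. Both statements are preserved when all $P_i$ are multiplied by a positive constant, with $\Sigma,\beta,\delta$ scaled in the same way. We may therefore assume that the eigenvalues of the $P_i$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Averaging $(P_i-A)^2\succeq0$ and $(P_i-\kappa^{-1/2}I)(\kappa^{1/2}I-P_i)\succeq0$ over $i$ gives the standard bounds $A^2\preceq B\preceq2KA-I$; see [18]. Apply the lower bound to a vector $z$ and the upper bound to a vector $w$, and complete a square. For all $z,w,l\in\mathbb R^m$, this gives

$$\|z\|_B^2-\|w\|_B^2\ge(z-l)^\top A^2(z+l)-2(Kw-l)^\top Aw+\|Al-w\|^2. \tag{22}$$

*Proof of Proposition 4.* Let $\beta:=1/(\xi+1)$. Given $\mu$ and $\Sigma$, put

$$\nu:=A^{-1}\mu,\qquad\lambda:=-(A+\Sigma)^{-1}R\mu,\qquad y:=\lambda+\xi(\xi+1)\mu,$$

and $\Psi:=y^\top(A\lambda+R\mu)-\xi\lambda^\top\mu$. Since $A\lambda+R\mu=-\Sigma\lambda$,

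$$\Psi=-\lambda^\top\Sigma\lambda-\xi(\xi+1)\,\mu^\top(\beta I+\Sigma)\lambda.$$

The left side of (14) is therefore at least $\Psi/(\xi(\xi+1))$. In terms of $y$ and $\nu$,

$$\Psi=y^\top B\nu+y^\top A(y-\xi\nu)-(\xi+1)\,\nu^\top A^2(y-\xi^2\nu).$$

Apply (22) with

$$z=y+\xi\nu,\qquad w=y-\xi\nu,\qquad l=y-\xi(2\xi+1)\nu.$$

Its left side is $4\xi\,y^\top B\nu$. Moreover, $z-l=2\xi(\xi+1)\nu$, $\ z+l=2(y-\xi^2\nu)$, and $(2\xi+1)w-l=2\xi y$. Thus (22) becomes

$$4\xi\Psi\ge2(2\xi+1-K)\,w^\top Aw+\|Al-w\|^2.$$

The right side is at least $c(\|w\|^2+\|l\|^2)$ for some $c>0$ depending only on $\kappa$ and $\xi$. Since $w-l=2\xi^2A^{-1}\mu$, this proves (14). $\blacksquare$

*Proof of Proposition 5.* Since $K>3$, the interval $(2/(K-1),\,1)$ is nonempty. For $\omega$ in this interval, apply (22) with

$$z=y+\Big(\frac{K\omega^2}2-\omega\Big)\nu,\qquad w=\omega y-\frac{\omega^2}2\nu,\qquad l=y-\frac{K\omega^2}2\nu.$$

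Here $z-l=\omega(K\omega-1)\nu$, $\ z+l=2w/\omega$, and $Kw-l=(K\omega-1)y$. Using $A\nu=e_k$, $y_k=1$ and $K\omega>1$, we obtain

$$\|z\|_B^2-\|w\|_B^2\ge-2\omega(K\omega-1)\,(y-e_k)^\top Ay\ge0.$$

Factoring the left side as $(z-w)^\top B(z+w)$ gives $(y+\tau_1\nu)^\top B(y+\tau_2\nu)\ge0$, where

$$\tau_1:=\frac{\omega((K+1)\omega-2)}{2(1-\omega)}>\tau_2:=\frac{\omega((K-1)\omega-2)}{2(1+\omega)}>0.$$

The product $\tau_1\tau_2$ tends to $0$ and to $\infty$ at the two ends of the interval. We can therefore choose $\omega$ with $\tau_1\tau_2=\|y\|_B^2/\|\nu\|_B^2$. Then

$$\frac{y^\top B\nu}{\|y\|_B\|\nu\|_B}\ge-\frac{2\sqrt{\tau_1\tau_2}}{\tau_1+\tau_2}=-\sqrt{1-\Theta^{-2}},\qquad\Theta:=\frac{\tau_1+\tau_2}{\tau_1-\tau_2}=\frac{\omega^2+K\omega-2}{\omega(K\omega-1)}.$$

It remains to show that $\Theta\le\alpha^*$, or equivalently,

$$(\alpha^*K-1)\omega^2-(\alpha^*+K)\omega+2\ge0.$$

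The leading coefficient is positive, and the discriminant $(\alpha^*-3K)^2-8(K^2-1)$ vanishes by (8). $\blacksquare$
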